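# The Price of the Margin Loss in Structural Online Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much computation an online learner needs in order to compete with the margin loss of an ensemble drawn from several families of different sizes. The answer is again a mixture-weighted average. We give an algorithm that runs about $e^D$ copies of each base learner, inflates their regret by a factor of about $e^L$, and competes with the $\gamma$-margin loss of every ensemble within a factor $\coth(c\gamma/\rho)$. Here $\rho$ is the average, under the weights of the ensemble, of an explicit function of $D$, $L$ and the size of each family. For every choice of weights, the factor is optimal up to a constant among surrogate-loss guarantees over a fixed dictionary. We also prove that no statistical query algorithm with the same budgets can match the margin loss when $\gamma\le c\rho$.

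## 1 Introduction

The guarantees that explain the success of voting methods are stated in terms of the margin loss, which counts the examples that the vote fails to classify with confidence $\gamma$. Practical algorithms minimize a convex surrogate instead. The two can be far apart, since one outlier can cost as much hinge loss as $1/\gamma$ margin errors.

This gap is visible in *structural* learning, where the base class is a union $\mathcal H=\bigcup_{k=1}^p\mathcal H_k$ and an ensemble pays for the complexity of $\mathcal H_k$ only in proportion to the weight $\alpha_k$ it places there [6]. Mohri and Yang [15] give two online results of this kind. Their Theorem 2 competes with the margin loss, but only asserts that a strategy exists. Their algorithm SOL.Boost needs just one learner per family, but competes with a convex surrogate.

What does it cost to pass from the second guarantee to the first, and is that cost itself structural? Let $d_k$ be roughly $\log|\mathcal H_k|$. Suppose that we can afford about $e^D$ copies of each base learner and a factor $e^L$ in the regret. We show that the relevant quantity is the *resolution*

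$$\rho(\boldsymbol\alpha)=\sum_{k=1}^p\alpha_k\min\left\{1,\ \max\left\{\sqrt{\frac{d_k}{DL}},\ \frac{d_k}{D}\right\}\right\}.\tag{1}$$

Margins above the resolution are handled with a factor exponentially close to one. Margins below it cost a factor of order $\rho(\boldsymbol\alpha)/\gamma$. In particular, a factor $A\ge2$ is attained as soon as

$$D\ \ge\ C\max\left\{\frac{\big(\sum_k\alpha_k\sqrt{d_k}\big)^2}{L\,(A\gamma)^2},\ \frac{\sum_k\alpha_kd_k}{A\gamma}\right\}.\tag{2}$$

Thus two averages appear. When the regret must stay small, the exponent of the running time is governed by $\sum_k\alpha_k\sqrt{d_k}$, the finite-class form of the complexity term of [15]. When more regret is allowed, it is governed by $\sum_k\alpha_kd_k$. Earlier methods for the margin loss [4, 9, 16], applied to ensembles, put $\max_kd_k$ in the exponent.

In Section 3, we show that a fixed dictionary of *gates* turns the margin loss of any ensemble into a hinge loss, and that no dictionary of the same size does better. Section 4 derives an online algorithm and compares it with earlier work. In Section 5, we turn to the batch setting and show that the resolution is a threshold for all statistical query algorithms.

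## 2 Notation and preliminaries

Hypotheses map $\mathcal X$ to $[-1,1]$, labels lie in $\{\pm1\}$, and $\gamma\in(0,1]$. For $\boldsymbol\alpha$ in the simplex $\Delta_p$, an *ensemble with weights $\boldsymbol\alpha$* is a function $f=\sum_k\alpha_kf_k$ with $f_k\in\operatorname{conv}(\mathcal H_k)$. The letters $c$ and $C$ denote positive universal constants, and $\mathrm i$ is the imaginary unit.

In round $t\le T$, the learner sees $x_t$, chooses a distribution over labels, and then sees $y_t$. We write $M_T$ for the sum of its probabilities of error, and $M_\gamma(f)=\sum_t1_{\{y_tf(x_t)<\gamma\}}$. To *predict with* a real number $P$ is to draw a label whose mean is $P$ clipped to $[-1,1]$. This errs with probability at most $\frac12(1-yP)_+$.

As in [15], each family has a deterministic base learner $\mathcal A_k$ for linear losses. It sees $x_t$, outputs $z_t\in[-1,1]$, and receives a slope $c_t\in[-1,1]$. For some $R_k\ge0$, which need not be known, it guarantees

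$$\sum_{t=1}^Tc_tz_t\le\sum_{t=1}^Tc_th(x_t)+R_k\qquad\text{for all }h\in\mathcal H_k.$$

By linearity, the same holds on $\operatorname{conv}(\mathcal H_k)$. We also use the fact that exponential weights over $n$ experts, with losses in an interval of length $a$, has regret at most $a\sqrt{(T/2)\log n}$ [5, Theorem 2.2].

Fix numbers $d_k\ge\log(3p|\mathcal H_k|)$. The value $d_k=\infty$ is allowed, so the families may be infinite. Fix budgets $D\ge L\ge1$, and define

$$r(d)=\min\Big\{1,\max\Big\{\sqrt{\tfrac{d}{DL}},\tfrac dD\Big\}\Big\},\qquad \tau(d)=\min\Big\{1,\sqrt{\tfrac{Ld}{D}}\Big\}.$$

We write $r_k=r(d_k)$ and $\tau_k=\tau(d_k)$, so that $\rho(\boldsymbol\alpha)=\sum_k\alpha_kr_k$. Both functions are non-decreasing, and for $d\le D$,

$$d/\tau(d)=D\,r(d),\qquad \tau(d)\le L\,r(d).\tag{3}$$

Multiplying $D$ and $L$ by a constant changes $\rho(\boldsymbol\alpha)$ by at most a constant factor.

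## 3 Theoretical guarantees for gated ensembles

A *gate* is a function of the form

$$g(x)=\pm\operatorname{Re}\prod_{j=1}^m\frac{1+\mathrm i\,\tau_{k_j}h_j(x)}{\sqrt{1+\tau_{k_j}^2}},\qquad m\ge0,\quad h_j\in\mathcal H_{k_j},\quad\sum_{j=1}^md_{k_j}\le D.\tag{4}$$

Gates take values in $[-1,1]$. Since $\sum_k|\mathcal H_k|e^{-d_k}\le\frac13$, the set $\mathcal G$ of gates has at most $2e^D\sum_{m\ge0}3^{-m}=3e^D$ elements. It is symmetric, so $0\in\operatorname{conv}(\mathcal G)$.

**Theorem 1.** *Let $f=\sum_k\alpha_kf_k$ be an ensemble, let $\rho\ge\rho(\boldsymbol\alpha)$, and let $B\ge10e^L/\min\{\gamma,\rho\}$. There are $Q_1,\dots,Q_p\in\operatorname{conv}(\mathcal G)$ such that $P=B\sum_k\alpha_kQ_kf_k$ satisfies, for all $(x,y)$,*

$$\tfrac12\big(1-yP(x)\big)_+\le\coth(c\gamma/\rho)\;1_{\{yf(x)<\gamma\}}.$$

The gates depend on neither $\boldsymbol\alpha$ nor $\gamma$. Their role is to estimate $1/|f(x)|$ and so to shrink the outliers. A family with $d_k>D$ appears in no gate and enters $P$ only linearly, which will allow us to leave it to its base learner.

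The proof expands an exponential as in the Poisson estimator of [3]. Related expansions that trade length against total weight, and cost-dependent sampling, are used in quantum simulation [13, 20]. We need in addition an approximation error that decays with $|f(x)|$.

We begin with a smooth sign function. For an integer $q\ge1$, let $\kappa_q$ be the probability density proportional to $\big(\frac{\sin(v/2q)}{v/2q}\big)^{2q}$, and let $\sigma_q(v)=2\int_0^v\kappa_q$. The function $\sigma_q$ is odd, increasing and bounded by one. The unnormalized density is at least $\frac{11}{12}$ on $[-1,1]$ and at most $(2q/|v|)^{2q}$ everywhere. For $q=1$, its integral is $2\pi$. Therefore

$$\frac14\le\max\{1,|v|\}\,\frac{\sigma_1(v)}v\le1,\qquad\sigma_q(6q)\ge1-11e^{-2q},\tag{5}$$

where $\sigma_q(v)/v$ is defined at zero by continuity.

**Lemma 1.** *Let $f$ and $\rho$ be as in Theorem 1, let $\omega=1/(48\rho)$, and let $q\ge1$ be an integer. There are $K\subseteq\{1,\dots,p\}$ and $Q\in e^L\operatorname{conv}(\mathcal G)$ such that $v=\omega\sum_{k\in K}\alpha_kf_k$ satisfies, at every point of $\mathcal X$,*

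$$|\omega f-v|\le q,\qquad\left|Q-\frac{\sigma_q(v)}v\right|\le\frac{e^{-2q}}{100\max\{1,|v|\}}.$$

*Proof.* The characteristic function $\hat\kappa_q$ is real, bounded by one and supported on $[-1,1]$. Fourier inversion gives

$$\frac{\sigma_q(v)}v=\int_0^1\psi(\xi)\cos(\xi v)\,d\xi,\qquad\psi(\xi)=\frac2\pi\int_\xi^1\frac{\hat\kappa_q(t)}t\,dt.$$

We have $|\psi(\xi)|\le\log(1/\xi)$ and $|\psi'(\xi)|\le1/\xi$. In particular, $\int_0^1|\psi|\le1$. For $m\ge1$, the function $\xi^m\psi(\xi)$ vanishes at both endpoints and has total variation at most $2/m$. Integrating by parts when $|v|\ge1$, we obtain

$$\left|\int_0^1\xi^m\psi(\xi)e^{\mathrm i\xi v}\,d\xi\right|\le\frac2{\max\{1,|v|\}}\qquad(m\ge1).\tag{6}$$

Let $d^*=D/(40q)$ and $K=\{k:d_k\le d^*\}$. Every $k\notin K$ has $r_k\ge1/(40q)$. Hence $\sum_{k\notin K}\alpha_k\le40q\rho$, which proves the first claim.

Split $K$ into the groups $K_j=\{k:2^{-j-1}d^*<d_k\le2^{-j}d^*\}$, $j\ge0$, and set

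$$\lambda_j=\omega\sum_{k\in K_j}\frac{\alpha_k}{\tau_k},\qquad v_j=\omega\sum_{k\in K_j}\alpha_kf_k,\qquad n_j=12\lambda_j+j+2q+7.$$

Note that $|v_j|\le\lambda_j$. Define

$$E_j(\xi)=e^{-\xi\lambda_j}\sum_{0\le m\le n_j}\frac{\xi^m(\lambda_j+\mathrm iv_j)^m}{m!},\qquad Q=\int_0^1\psi(\xi)\operatorname{Re}\prod_jE_j(\xi)\,d\xi.$$

Empty groups have $E_j=1$, so the product is finite.

We first check that $Q\in e^L\operatorname{conv}(\mathcal G)$. The function

$$\lambda_j+\mathrm iv_j=\sum_{k\in K_j}\frac{\omega\alpha_k}{\tau_k}(1+\mathrm i\tau_kf_k)$$

is a non-negative combination of the normalized factors in (4). Its total weight is

$$\sum_{k\in K_j}\frac{\omega\alpha_k}{\tau_k}\sqrt{1+\tau_k^2}\le\lambda_j+\frac\omega2\sum_{k\in K_j}\alpha_k\tau_k.$$

For $\xi\in[0,1]$, it follows that $\prod_jE_j(\xi)$ is a non-negative combination of products of these factors. By (3), its total weight is at most $e^{\omega L\rho/2}\le e^L$. Each product has at most $n_j$ factors from group $j$. By (3) again, the sum of its $d_k$'s is at most

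$$\sum_jn_j2^{-j}d^*\le24\,\omega\sum_{k\in K}\frac{\alpha_kd_k}{\tau_k}+(4q+16)d^*\le24\,\omega D\rho+20qd^*=D.$$

So the real part of each product is a gate, and the membership follows from $\int_0^1|\psi|\le1$.

To bound the error, fix $x$ and let $\xi$ be complex with $|\xi|\le2$. Then $\zeta=\xi(\lambda_j+\mathrm iv_j)$ has $|\zeta|\le3\lambda_j$, and

$$\big|e^{-\mathrm i\xi v_j}E_j(\xi)-1\big|=\Big|e^{-\zeta}\sum_{m>n_j}\frac{\zeta^m}{m!}\Big|\le e^{(1+e)|\zeta|-n_j}\le e^{-j-2q-7}.$$

Consequently, the entire function $\eta(\xi)=e^{-\mathrm i\xi v}\prod_jE_j(\xi)-1$ is bounded by $e^{-2q}/300$ on this disc. It vanishes at zero. By Cauchy's estimates, its Taylor coefficients satisfy $\sum_{m\ge1}|\eta_m|\le e^{-2q}/300$. Finally,

$$Q-\frac{\sigma_q(v)}v=\operatorname{Re}\sum_{m\ge1}\eta_m\int_0^1\xi^m\psi(\xi)e^{\mathrm i\xi v}\,d\xi,$$

and (6) gives the second claim. □

*Proof of Theorem 1.* It suffices to find $P$ of the required form such that $\operatorname{sign}(f)P\ge1$ wherever $|f|\ge\gamma$, and $|P|\le\coth(c\gamma/\rho)$ everywhere. We give two constructions.

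First apply Lemma 1 with $q=1$. By (5), $\frac15\le Q\max\{1,|v|\}\le2$. The numbers $\max\{1,|v|\}$ and $\max\{1,\omega|f|\}$ differ by a factor of at most two. Thus $\omega fQ$ has the sign of $f$, and

$$\tfrac1{10}\min\{1,\omega|f|\}\le|\omega fQ|\le4.$$

The function $P=10\max\{\omega,1/\gamma\}\,Qf$ therefore has the required form and sign property, and

$$|P|\le40\max\{1,48\rho/\gamma\}.\tag{7}$$

If $\omega\gamma\ge14$, we may instead apply the lemma with $q=\lfloor\omega\gamma/7\rfloor\ge2$. Wherever $|f|\ge\gamma$, we have $\operatorname{sign}(f)v\ge6q$, so $\operatorname{sign}(f)vQ\ge1-12e^{-2q}$ by (5). Also $|vQ|\le1+e^{-2q}$ everywhere. Take $P=vQ/(1-12e^{-2q})$, with $Q_k=0$ for $k\notin K$. This has the required form because $2\omega e^L\le B$. It has the sign property, and

$$|P|\le1+18e^{-2q}\le1+18e^{2-\gamma/(168\rho)}.\tag{8}$$

We have $\coth u\ge\max\{1/u,\,1+2e^{-2u}\}$ for $u>0$. For a small enough $c$, the result thus follows from (7) when $\gamma/\rho\le1500$ and from (8) otherwise. □

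We next show that no other choice of gates improves the factor $\rho(\boldsymbol\alpha)/\gamma$. All our lower bounds assume that, for a large enough $C$,

$$D\ge L\ge C,\qquad\min\{D,d_1,\dots,d_p\}\ge C\log(pD/\gamma).\tag{9}$$

The condition on $d_k$ permits families of size polynomial in $pD/\gamma$. For a distribution over examples, let $\operatorname{err}_\gamma(f)=\Pr[yf(x)<\gamma]$.

**Theorem 2.** *Assume (9), and let $\boldsymbol\alpha\in\Delta_p$. There are families of binary hypotheses with $\log(3p|\mathcal H_k|)\le d_k$ and the following property. For every set $\mathcal G'$ of at most $3e^D$ functions from $\mathcal X$ to $[-1,1]$, there are a distribution and an ensemble $f$ with weights $\boldsymbol\alpha$ such that*

$$\operatorname{err}_\gamma(f)\le\frac{C\gamma}{\rho(\boldsymbol\alpha)},\qquad\big|\mathbb E[y\,g(x)h(x)]\big|\le e^{-2L}\quad\text{for all }g\in\mathcal G',\ h\in\mathcal H.$$

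On this distribution, let $P$ be any combination of the products $gh$ with total absolute weight at most $B$. For any convex $G$-Lipschitz surrogate $\Phi$, Jensen's inequality gives $\mathbb E\,\Phi(yP)\ge\Phi(0)-GBe^{-2L}$. The zero predictor is then nearly optimal for the surrogate, although $f$ has small margin loss. In particular, if $B\le e^{2L}/2$, the factor in Theorem 1 must be at least $c\rho(\boldsymbol\alpha)/\gamma$, whatever the gates. This range includes the weight $10e^L/\gamma$ used there once $L\ge\log(20/\gamma)$.

The proof hides the ensemble in blocks of coordinates, as in the pattern matrix method [18]. We will reuse the construction in Section 5.

**Block construction.** Sort the families so that $d_1\ge\dots\ge d_p$. Assign to them, in this order, consecutive subintervals of $(0,1]$ of lengths $\alpha_k$. All intervals are open on the left and closed on the right. Let $\delta(t)=\min\{d_k,D\}$ on the $k$th interval. Then $\delta$ is non-increasing and $\int_0^1r(\delta(t))\,dt=\rho(\boldsymbol\alpha)$.

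Suppose we are given disjoint intervals $J_1,\dots,J_m\subseteq(0,1]$, with $m\le\max\{2\gamma^{-3},58D\}$. Let $\delta_i$ be the value of $\delta$ at the right endpoint of $J_i$, and let $a_i=\tau(\delta_i)$. Block $i$ consists of $\lceil e^{\delta_i/2}\rceil$ coordinates $x_{i,j}\in\{\pm1\}$, and $U$ is the uniform distribution on all the coordinates.

The family $\mathcal H_k$ consists of the constants $\pm1$ and the coordinates of all blocks with $\delta_i\le d_k$. By (9), we have $m\le e^{\delta_i/4}$ for every $i$, and $\log(3p|\mathcal H_k|)\le d_k$. Block $i$ belongs to every family whose interval meets $J_i$, and $0$ lies in the convex hull of every family. Hence:

> **(E)** If each $u_i$ is a convex combination of $\pm1$ and coordinates of block $i$, then $\sum_i|J_i|u_i$ is an ensemble with weights $\boldsymbol\alpha$.

A *secret* $s$ selects one coordinate $s_i$ in each block, uniformly and independently. For independent secrets $s,s'$, let $\operatorname{ov}(s,s')=\sum_{i:s_i=s_i'}\delta_i$. Then

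$$\mathbb E\,e^{\operatorname{ov}(s,s')/4}\le\prod_i\big(1+e^{-\delta_i/4}\big)\le e.\tag{10}$$

The next lemma is the usual average-correlation argument [10], with a maximum over $\mathcal H$ added. Inner products are in $L_2(U)$, and $U$ may be any distribution.

**Lemma 2.** *Let $\Lambda_s$ be functions indexed by a random $s$, let $s'$ be an independent copy of $s$, and put $\Gamma(s,s')=\max_{h,h'\in\mathcal H}|\langle h\Lambda_s,h'\Lambda_{s'}\rangle|$. If $\mathbb E(\Gamma-e^{-6L})_+\le e^{-12D}$, then every $g\colon\mathcal X\to[-1,1]$ satisfies*

$$\Pr_s\Big[\max_{h\in\mathcal H}|\langle g,h\Lambda_s\rangle|>e^{-2L}\Big]\le e^{-3D}.$$

*Proof.* Let $S$ be this event and $a$ its probability. For $s\in S$, choose $h_s$ and a sign $\epsilon_s$ with $\epsilon_s\langle g,h_s\Lambda_s\rangle>e^{-2L}$. The function $F=\mathbb E_s[1_S\,\epsilon_sh_s\Lambda_s]$ satisfies

$$a^2e^{-4L}\le\langle g,F\rangle^2\le\|F\|^2\le a^2e^{-6L}+e^{-12D}.$$

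Thus $a^2\le2e^{4L-12D}\le e^{-6D}$. □

*Proof of Theorem 2.* Write $\rho=\rho(\boldsymbol\alpha)$. If $\gamma>\rho/8$, constant hypotheses and random labels suffice. Otherwise, apply the block construction to $m=\lceil\gamma^{-3}\rceil$ intervals of length $1/m$. By monotonicity, $\frac1m\sum_ir(\delta_i)\ge\rho-\frac1m\ge\rho/2$. Define

$$b_i=\frac{r(\delta_i)}{a_i}=\max\Big\{\frac1L,\frac{\delta_i}D\Big\}\le1,\qquad u_i(\theta)=a_i\sin(b_i\theta),\qquad\theta_0=\frac{8\gamma}\rho\le1.$$

Then $\frac1m\sum_iu_i(\theta_0)\ge2\gamma$.

Fix a real Schwartz function $V$ whose Fourier transform equals one on $[-370,370]$. Let $\nu_0$ be the signed measure with mass $\pm\frac12$ at $\pm\theta_0$. Let $\nu$ be $\nu_0-\nu_0*V$, normalized to have total variation one. This measure annihilates $e^{\mathrm i\xi\theta}$ for $|\xi|\le370$. Its continuous part has total variation at most $\theta_0\|V'\|_1$.

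For a secret $s$, generate an example as follows. Draw $\theta$ from $|\nu|$, and let $y$ be the sign of $\nu$ at $\theta$. Given $\theta$, draw the coordinates independently, with mean $u_i(\theta)$ for $x_{i,s_i}$ and mean zero for the others.

By (E), $f=\frac1m\sum_ix_{i,s_i}$ has weights $\boldsymbol\alpha$. Given $\theta=\pm\theta_0$, the variable $yf$ has mean at least $2\gamma$ and variance at most $1/m$. Chebyshev's inequality gives $\operatorname{err}_\gamma(f)\le\theta_0\|V'\|_1+\gamma\le C\gamma/\rho$.

We have $\mathbb E[ygh]=\langle g,h\Lambda_s\rangle$, where

$$\Lambda_s(x)=\int\prod_i\big(1+u_i(\theta)x_{i,s_i}\big)\,d\nu(\theta).$$

By independence of the blocks under $U$,

$$\langle h\Lambda_s,h'\Lambda_{s'}\rangle=\pm\iint\prod_iF_i(\theta,\theta')\,d\nu(\theta)\,d\nu(\theta').$$

If block $i$ contains neither $h$ nor $h'$, then $F_i=1+u_i(\theta)u_i(\theta')$ when $s_i=s_i'$, and $F_i=1$ otherwise. For the remaining blocks, of which there are at most two, $F_i$ is an affine function of $u_i(\theta)$ whose coefficients lie in $[-1,1]$ and do not depend on $\theta$. Since $\delta_i\ge8\log2$, this already gives $\Gamma\le4e^{\operatorname{ov}/8}$.

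For a finer bound, fix $\theta'$ and give a trigonometric sum $\sum_\xi c_\xi e^{\mathrm i\xi\theta}$ the submultiplicative norm $\sum_\xi|c_\xi|e^{L|\xi|}$. A block containing $h$ or $h'$ has norm at most $1+e^L\le e^{2L}$. Any other block with $s_i=s_i'$ has, with $z=L\delta_i/D$, norm at most

$$1+a_i^2e^{Lb_i}=1+\min\{1,z\}\,e^{\max\{1,z\}}\le e^{3z}.$$

Only frequencies with $|\xi|>370$ survive the integration, so $\Gamma\le\exp\big(L(-370+4+3\operatorname{ov}/D)\big)$. This is at most $e^{-6L}$ when $\operatorname{ov}\le120D$. By (10),

$$\mathbb E(\Gamma-e^{-6L})_+\le4\,\mathbb E\big[e^{\operatorname{ov}/8}1_{\{\operatorname{ov}>120D\}}\big]\le4e^{1-15D}\le e^{-12D}.$$

Lemma 2 and a union bound over $\mathcal G'$ provide the required secret. □

## 4 Algorithms for the margin loss

By Theorem 1, it suffices to compete with the hinge loss of a gated ensemble. For a fixed gate $g$, a linear loss on $g\cdot\mathcal H_k$ is a linear loss on $\mathcal H_k$ with its slope multiplied by $g(x_t)$. We can therefore use the linearization behind SOL.Boost [15], with one copy of $\mathcal A_k$ for each gate.

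### 4.1 Gated.Boost algorithm

> **Algorithm 1** Gated.Boost at scale $B$
>
> **Initialize:** for each $g\in\mathcal G$ and $k\le p$, a copy $\mathcal A_{g,k}$ of $\mathcal A_k$, with uniform weights $w_{1,g,k}$. Let $\eta=\sqrt{2\log(p|\mathcal G|)/T}$.
>
> **For** $t=1,\dots,T$:
> 1. Receive $x_t$, and obtain the prediction $z_{t,g,k}$ of each copy.
> 2. Predict with $P_t=B\sum_{g,k}w_{t,g,k}\,g(x_t)\,z_{t,g,k}$.
> 3. Receive $y_t$, and set $c_t=-y_t1_{\{y_tP_t<1\}}$.
> 4. Give $\mathcal A_{g,k}$ the slope $c_tg(x_t)$.
> 5. Set $w_{t+1,g,k}\propto w_{t,g,k}\exp\big(-\eta\,c_tg(x_t)z_{t,g,k}\big)$.

The full algorithm runs the scales $B=1,2,4,\dots,2^{\lceil\log_2T\rceil}$ and combines them by exponential weights on their probabilities of error.

**Theorem 3.** *Gated.Boost uses at most $3e^D\log_2(4T)$ copies of each base learner. For every sequence of examples, every ensemble $f$ with weights $\boldsymbol\alpha$, every $\gamma\in(0,1]$ and every $\rho\ge\rho(\boldsymbol\alpha)$,*

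$$M_T\le\coth\Big(\frac{c\gamma}\rho\Big)M_\gamma(f)+\frac{10e^L}{\min\{\gamma,\rho\}}\left(\sum_{k=1}^p\alpha_kR_k+\sqrt{2T(D+\log3p)}\right)+\sqrt{\frac T2\log\log_2(4T)}.$$

*Proof.* Let $B_0=10e^L/\min\{\gamma,\rho\}$. If $B_0>T$, the bound is trivial. Otherwise, consider a scale $B\in[B_0,2B_0]$. Take $P$ from Theorem 1, and write $Q_k=\sum_g\lambda_{g,k}\,g$ as a convex combination. The numbers $\alpha_k\lambda_{g,k}$ form a distribution over the copies.

Since $c_t$ is a subgradient of the hinge loss at $P_t$,

$$\begin{aligned}
\sum_t\big[(1-y_tP_t)_+-(1-y_tP(x_t))_+\big]&\le\sum_tc_t\big(P_t-P(x_t)\big)\\
&=B\sum_t\sum_{g,k}(w_{t,g,k}-\alpha_k\lambda_{g,k})\,c_tg(x_t)z_{t,g,k}\\
&\quad+B\sum_{g,k}\alpha_k\lambda_{g,k}\sum_tc_tg(x_t)\big(z_{t,g,k}-f_k(x_t)\big).
\end{aligned}$$

The first term is at most $B\sqrt{2T(D+\log3p)}$, by the guarantee of exponential weights. The second is at most $B\sum_k\alpha_kR_k$, by those of the base learners. Divide by two, apply Theorem 1, and add the regret of combining at most $\log_2(4T)$ scales. □

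The algorithm needs no knowledge of $\boldsymbol\alpha$, $\gamma$ or the regrets $R_k$. Its overhead is a constant number of operations per copy and round, since each product in (4) extends a shorter one. It evaluates individual hypotheses only in the families with $d_k\le D$.

An infinite binary family of Littlestone dimension $\ell$ can also contribute to the gates. Its hypotheses are reproduced on every sequence by a set of at most $(T+1)^\ell$ online experts [1]. Theorem 1 is pointwise, so it applies to these experts with $d_k=\ell\log(T+1)+\log3p$.

Since $\coth u\le1+1/u$, Theorem 3 gives the budget (2) for a factor $A\ge2$. For a factor $1+\epsilon$ with $\epsilon\le1$, the same budget suffices with $A$ replaced by $1/\log(3/\epsilon)$.

The closest earlier results concern a single class of halfspaces and follow two approaches.

- *Enumeration* [2, 8, 9] keeps the sample size polynomial. For ensembles with a small constant excess error, it gives $D=\widetilde O(\max_kd_k/\gamma^2)$ [9].
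- *Polynomial approximation* [11, 16] was extended to larger factors and to online learning by Birnbaum and Shalev-Shwartz [4]; see also [14]. The results of [4, 16] are Euclidean. Applying their polynomials to ensembles gives $D=\widetilde O(\max_kd_k/(A\gamma))$ and $L=\widetilde O(1/(A\gamma))$.

The contrast between the two approaches is discussed in [17], and lower bounds for surrogate methods in the Euclidean case appear in [7].

The budget (2) covers every intermediate $L$ and replaces the maximum by an average. For example, take two families with $d_2=d_1/\sqrt\gamma$ and $\alpha_2=\sqrt\gamma$. The second family cannot be dropped, because its weight far exceeds the margin. At $L=1/\gamma$, a constant factor needs only $D=O(d_1/\gamma)$, as if the second family were absent. Polynomial approximation over the union gives $D=\widetilde O(d_1/\gamma^{3/2})$.

## 5 Online-to-batch conversion and statistical queries

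Suppose now that the examples are i.i.d., and output the predictor of a uniformly random round of Gated.Boost. Taking expectations in Theorem 3 shows that its expected error is at most $\coth(c\gamma/\rho)\operatorname{err}_\gamma(f)$ plus the additive terms divided by $T$. Thus $D$ controls the running time and $L$ the sample size.

Theorem 2 leaves open whether a learner could beat the resolution by choosing its features from the data, or by avoiding surrogates. We address this in a strengthened form of the statistical query model [12].

A *$(D,L)$-booster* knows the families and has unlimited computation. It makes at most $e^D$ adaptive queries $\phi\colon\mathcal X\times\{\pm1\}\to[-1,1]$, and then outputs a possibly randomized classifier. The reply to a query gives $\mathbb E[\phi(x,y)h(x)]$ within $e^{-L}$ *for all $h\in\mathcal H$ at once*. One query therefore solves a linear learning problem for every family, however large. The families in our lower bounds contain the constants, so ordinary statistical queries are included.

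**Theorem 4.** *There is a $(CD,CL)$-booster whose error is at most*

$$\coth(c\gamma/\rho)\operatorname{err}_\gamma(f)+e^{-L}$$

*for every ensemble $f$ with weights $\boldsymbol\alpha$, and all $\gamma$ and $\rho\ge\rho(\boldsymbol\alpha)$ with $\min\{\gamma,\rho\}\ge10e^{-L}$.*

*Proof.* Let $B=e^{2L}$, $\mu=e^{-L}/4$, and $\mathcal K=B\operatorname{conv}\{gh:g\in\mathcal G,h\in\mathcal H\}$. Let $\Phi$ be the Moreau envelope of the hinge loss with parameter $\mu$. It is convex, 1-Lipschitz, $(1/\mu)$-smooth, and lies below the hinge loss by at most $\mu/2$.

Minimize $\mathbb E\,\Phi(yP)$ over $\mathcal K$ by the Frank–Wolfe method, starting at zero, with step size $\eta=\mu^2/B^2$. The queries $y\Phi'(yP(x))g(x)$, one per gate and with tolerance $\mu/B$, solve each linear subproblem within $3\mu$. By smoothness, the optimality gaps satisfy $e_0\le1$ and

$$e_{t+1}\le(1-\eta)e_t+3\eta\mu+2\eta^2B^2/\mu=(1-\eta)e_t+5\eta\mu.$$

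After $\lceil\eta^{-1}\log(1/\mu)\rceil=e^{O(L)}$ steps, the gap is at most $6\mu$. Predict with the last iterate, and compare it with the element of $\mathcal K$ given by Theorem 1. □

**Theorem 5.** *Assume (9), and let $\boldsymbol\alpha\in\Delta_p$. In each of the following cases, there are families with $\log(3p|\mathcal H_k|)\le d_k$ such that every $(D,L)$-booster has expected error at least $\frac12-e^{-L}$ for some distribution and some valid replies, while an ensemble $f$ with weights $\boldsymbol\alpha$ has the stated margin loss on that distribution.*

*(i) If $\gamma\le c\rho(\boldsymbol\alpha)$, then $\operatorname{err}_\gamma(f)\le\frac12-c/\sqrt L$. The hypotheses can be taken binary.*

*(ii) If $\gamma<\beta:=\sum_{k:\,d_k\ge14D}\alpha_k$, then $\operatorname{err}_\gamma(f)=\gamma/(\beta+\gamma)$.*

Suppose that $L\ge C\log(2/\gamma)$, and aim for an error of $\operatorname{err}_\gamma(f)+c'/\sqrt L$, with $c'$ a small constant. By part (i), this is impossible when $\gamma\le c\rho(\boldsymbol\alpha)$. By Theorem 4 with rescaled budgets, it is possible when $\gamma\ge C\rho(\boldsymbol\alpha)\log L$. The resolution thus locates the threshold within a factor $O(\log L)$, which is doubly logarithmic in the inverse tolerance.

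Part (ii) with $\beta=1$ forces a factor approaching $(1+\gamma)/(2\gamma)$. This is exactly the factor given by the hinge loss of $f/\gamma$. When all the families are far too large to enumerate, SOL.Boost with the rescaled hinge loss and randomized predictions therefore already has the best possible factor.

The periodic labels in part (i) follow [19]. When all blocks are large, they reduce to the correlation between majority and parity used in [11].

*Proof.* In both parts, $x$ has a fixed distribution $U$, and $\mathbb E[y\mid x]=\Lambda_s(x)$ for a secret $s$. We first show that it suffices to verify the hypothesis of Lemma 2.

Write a query as $\phi_0(x)+y\phi_1(x)$, and reply with the numbers $\mathbb E_U[\phi_0h]$ whenever this reply is valid. Once the booster's random bits are fixed, these replies determine at most $e^D$ queries and an output with conditional mean $g(x)$, none of which depends on $s$. Apply Lemma 2 to each $\phi_1$ and to $g$. For all but a fraction $2e^{-2D}$ of the secrets, every reply is valid and the error is at least $\frac12(1-e^{-2L})$. Averaging over the random bits, some secret gives expected error at least $\frac12-e^{-L}$.

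*Part (i).* Let $\ell=\rho(\boldsymbol\alpha)/58$. In the block construction, take $J_1=(0,\ell]$, and let $J_{i+1}$ be the interval of length $\ell a_i$ immediately following $J_i$. Continue as long as the intervals fit in $(0,1]$. By monotonicity, $|J_i|\ge\ell a_i$. By monotonicity and (3),

$$\rho(\boldsymbol\alpha)\le\ell+\sum_i\ell a_i\,r(\delta_i)=\ell\Big(1+\sum_i\frac{\delta_i}D\Big).$$

Since each $\delta_i\le D$, we can keep an initial segment of the blocks with $57D\le\sum_i\delta_i\le58D$. In particular, $m\le58D$.

Set $\theta_i=\frac\pi2a_i$, $W=\sum_i\theta_i$ and $Z_s=\sum_i\theta_ix_{i,s_i}$. Then

$$W\ge1,\qquad\sum_i\theta_i^2\le CL,\qquad0\le\cos\theta_i\le e^{-L\delta_i/D}.\tag{11}$$

The first two bounds follow from $\delta_i/D\le a_i\le\sqrt{L\delta_i/D}$. For the last, the cosine vanishes if $a_i=1$, and otherwise $\cos\theta_i\le e^{-\theta_i^2/2}$.

For an offset $|b|\le2W$ to be chosen, let $\Lambda_s=\sin(Z_s+b)$ and

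$$f=\frac{2\ell}{3\pi}(Z_s+b)=\sum_i\ell a_i\,\frac{x_{i,s_i}+b/W}3.$$

By (E), $f$ has weights $\boldsymbol\alpha$. Define $\chi(z)=\sin|z|$ for $|z|\ge\frac12$, and $\chi(z)=-1$ otherwise. The quantity $I(b)=\mathbb E_U\,\chi(Z_s+b)$ does not depend on $s$. For $\gamma\le\ell/(3\pi)$, we have $\operatorname{err}_\gamma(f)\le\frac12(1-I(b))$.

To choose $b$, first draw it from the Fejér density with characteristic function $(1-2|\xi|)_+$. The density $\varphi$ of $Z_s+b$ then has characteristic function

$$\hat\varphi(\xi)=(1-2|\xi|)_+\prod_i\cos(\theta_i\xi)\ge0.$$

Hence $\varphi\le\varphi(0)$. On the support of $\hat\varphi$, the product is at least $1-\frac12\xi^2\sum_i\theta_i^2$, so (11) gives $\varphi(0)\ge c/\sqrt L$.

As $\epsilon\downarrow0$, the Fourier transform of $e^{-\epsilon|z|}\sin|z|$ converges to $2/(1-\xi^2)$ uniformly on $[-\frac12,\frac12]$. Therefore

$$\int\varphi(z)\sin|z|\,dz=\frac1{2\pi}\int\frac{2\hat\varphi(\xi)}{1-\xi^2}\,d\xi\ge2\varphi(0).$$

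Replacing $\sin|z|$ by $-1$ on $(-\frac12,\frac12)$ loses at most $\frac54\varphi(0)$. Thus some $b$ has $I(b)\ge\frac34\varphi(0)\ge c/\sqrt L$.

This $b$ satisfies $|b|\le2W$. Otherwise $Z_s+b$ would have constant sign and modulus at least one, giving

$$|I(b)|=|\mathbb E_U\sin(Z_s+b)|\le\prod_i\cos\theta_i\le e^{-57L},$$

which is too small when $L\ge C$.

It remains to bound $\Gamma$. Expanding both sines writes $\langle h\Lambda_s,h'\Lambda_{s'}\rangle$ as an average of four terms, each of which factorizes over the blocks. Every factor has modulus at most one. A block with $s_i\ne s_i'$ that contains neither $h$ nor $h'$ contributes $\cos^2\theta_i$. By (11),

$$\Gamma\le\min\Big\{1,\ \exp\Big(-\frac{2L}D\big(55D-\operatorname{ov}(s,s')\big)\Big)\Big\}.$$

This is at most $e^{-6L}$ unless $\operatorname{ov}>52D$. By (10), that event has probability at most $e^{1-13D}\le e^{-12D}$, so Lemma 2 applies.

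*Part (ii).* Let $a=\gamma/\beta$, and take $\lceil e^{12D}\rceil$ independent symmetric coordinates. Each has modulus $a$ with probability $1/(1+a)$ and modulus one otherwise. Every family contains the constants $\pm1$, and those with $d_k\ge14D$ also contain all the coordinates. By (9), these sizes are admissible.

The secret is one uniformly chosen coordinate. The label is $\Lambda_s(x)=\operatorname{sign}(x_s)$ if $|x_s|=a$, and $\Lambda_s(x)=-\operatorname{sign}(x_s)$ if $|x_s|=1$. The ensemble $f=\beta x_s$ has weights $\boldsymbol\alpha$ and margin loss $a/(1+a)=\gamma/(\beta+\gamma)$.

Moreover, $\mathbb E_U\Lambda_s=\mathbb E_U[x_s\Lambda_s]=0$. If $s\ne s'$, a product $hh'$ has degree at most one in at least one of $x_s$ and $x_{s'}$, so $\Gamma(s,s')=0$. Thus $\mathbb E\,\Gamma\le\Pr[s=s']\le e^{-12D}$, and Lemma 2 applies. □

## 6 Conclusion

The weights of an ensemble control the computation needed to compete with its margin loss, as well as the regret. One algorithm, which needs no knowledge of these weights, attains the factor $\coth(c\gamma/\rho(\boldsymbol\alpha))$ while keeping a structural regret bound.

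Our lower bounds hold in restricted models. For surrogate guarantees over a fixed dictionary, they determine the factor up to a constant. For statistical query boosters, they determine the threshold margin up to $O(\log L)$, and the factor itself when all families are very large. Whether such boosters can improve on the factor $\rho(\boldsymbol\alpha)/\gamma$ far below the threshold, when the families are small enough to enumerate, is not settled here.
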